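# Consistent Learning of OOMs from Time Series with Missing Values: A Counterexample, a Correction, and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning recovers an observable operator model (OOM) from word frequencies, which missing values can distort. Liu (2018, Theorem 3.12) claims that a spectral algorithm using raw counts is consistent for asymptotically stationary ergodic OOMs, even when missingness depends on the recorded past. We show that **this theorem is false as stated**, already for a fair coin, so no proof of it at full strength exists. We then give a short proof of a corrected theorem. It keeps the class of processes, the spectral algorithm, and the unknown, history-dependent missingness, and it strengthens the conclusion to almost sure convergence. It uses a different frequency estimator and assumes that the probability of recording a value is bounded below. Some condition on how much is recorded is unavoidable.

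## 1 Introduction

OOMs are linear models of stochastic processes that include hidden Markov models (Jaeger, 2000). Spectral algorithms learn them by estimating the probabilities of finitely many words and computing one singular value decomposition (Hsu et al., 2012; Thon and Jaeger, 2015). When values are missing, the frequency of a word reflects both how often it occurs and how often it is recorded.

Thon (2017, Chapter 7) proposed a spectral algorithm for such data. As reported by Liu (2018), its analysis requires, among other things, stationary missingness that is independent of the process. Liu replaced Thon's frequency estimator with a raw count and claimed consistency whenever values are *always missing sequentially at random* (AMSAR).

Two standard remedies for selective recording are relevant here. One divides by the probability of being recorded (Horvitz and Thompson, 1952). Bowling et al. (2006) correct the analogous bias in learning predictive state representations. The other uses the likelihood, from which the missingness mechanism factors out (Rubin, 1976). For independent samples, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) analyze nonparametric likelihood methods under a positivity condition. Our estimator follows the second approach on a single dependent trajectory, and its analysis uses the first.

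We (i) refute Liu's theorem (Proposition 3.3), (ii) show that counting becomes consistent once the gaps are filled from a fitted block distribution (Proposition 3.5), and (iii) deduce the corrected theorem (Theorem 3.10). Section 4 treats known mechanisms without a uniform lower bound.

Beyond elementary facts, we use only Birkhoff's theorem and the Azuma–Hoeffding inequality. Three ingredients of the original argument are not needed: input-output OOMs, uniqueness of a stationary eigenvector, and convergence of singular vectors.

### 1.1 Notation

Let $\Sigma$ be a finite alphabet and $\Sigma_\emptyset=\Sigma\cup\{\emptyset\}$. Words carry a bar, and $\epsilon$ is the empty word. A word $\bar y$ *matches* a word $\bar z$ of the same length if $y_i=z_i$ whenever $z_i\ne\emptyset$. For $|\bar z|=k\le n=|\bar y|$, put
$$
\operatorname{fr}_{\bar z}(\bar y)=\frac{\#\{0\le t\le n-k:\ \bar y_{t+1:t+k}\text{ matches }\bar z\}}{n-k+1}.
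$$
If $\lambda$ is a law on $\Sigma$-valued sequences, $\lambda[\bar z]$ is the probability that the first $|\bar z|$ symbols match $\bar z$. The pseudo-inverse of a matrix $A$ is $A^\dagger$.

## 2 Background

Let $X=(X_t)_{t\ge1}$ have law $\mu$ on $\Sigma^{\mathbb N}$, and let $T$ be the left shift. The process is *asymptotically stationary* if there is a law $\mu_*$ with $\mu(T^{-t}B)\to\mu_*(B)$ for every measurable $B$. It is *ergodic* if $\mu(B)\in\{0,1\}$ whenever $T^{-1}B=B$.

We use Birkhoff's theorem in the following form: under a stationary ergodic law $\lambda$, the frequency of each word $\bar z$ tends almost surely to $\lambda[\bar z]$ (see Gray, 2009).

The Azuma–Hoeffding inequality says that a sum of at most $r$ martingale differences, each bounded in absolute value by $b$, exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2rb^2)}$ (Azuma, 1967). Suppose that $(\mathcal F_t)$ is a filtration, $D_t$ is $\mathcal F_{t+k}$-measurable, $\mathbb E[D_t\mid\mathcal F_t]=0$, and $|D_t|\le b$. Applying the inequality to each residue class of $t$ modulo $k$ gives
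$$
\mathbb P\Big(\Big|\frac1r\sum_{t=0}^{r-1}D_t\Big|>\eta\Big)\le 2k\,e^{-r\eta^2/(2k^2b^2)}. \tag{1}
$$

### 2.1 Sequential Systems and OOMs

A $d$-dimensional *sequential system* $(\sigma,\{\tau_x\}_{x\in\Sigma},\omega_\epsilon)$ consists of a row vector, $d\times d$ matrices, and a column vector. Write $\tau_\emptyset=\sum_x\tau_x$ and $\tau_{\bar z}=\tau_{z_k}\cdots\tau_{z_1}$. Two systems are *equivalent* if they have the same function $\bar z\mapsto\sigma\tau_{\bar z}\omega_\epsilon$. A change of basis preserves this function. The system is an *OOM for* $X$ if the function equals $\mu[\bar z]$.

**Proposition 2.1.** *Let $X$ be asymptotically stationary and ergodic, with OOM $(\sigma,\{\tau_x\},\omega_\epsilon)$. There is $\omega_*\in\mathbb R^d$ such that $\operatorname{fr}_{\bar z}(X_{1:n})\to\sigma\tau_{\bar z}\omega_*$ almost surely for every $\bar z\in\Sigma_\emptyset^*$.*

*Proof.* The law $\mu_*$ is stationary. It agrees with $\mu$ on invariant sets, so it is ergodic. The set on which $\operatorname{fr}_{\bar z}\to\mu_*[\bar z]$ is invariant and has $\mu_*$-measure one by Birkhoff's theorem. Hence it has $\mu$-measure one.

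Also $\mu_*[\bar z]=\lim_t\sigma\tau_{\bar z}\tau_\emptyset^t\omega_\epsilon$. The functions $\bar z\mapsto\sigma\tau_{\bar z}s$, for $s\in\mathbb R^d$, form a finite-dimensional space. This space is closed under pointwise limits, which provides $\omega_*$. ∎

## 3 Spectral Learning for OOMs from Incomplete Records

### 3.1 The Missingness Model

The learner sees $O_t\in\{X_t,\emptyset\}$, where $\emptyset$ marks a missing value. Since $O_t$ determines the missingness indicator, we omit the indicator from all words.

**Definition 3.1 (AMSAR).** The missingness is *AMSAR* if there is a function $p:\Sigma_\emptyset^*\to[0,1]$ such that, for all $t\le n$,
$$
\mathbb P(O_t\ne\emptyset\mid O_{1:t-1}=\bar o,\ X_{t:n}=\bar x)=p(\bar o)
$$
whenever the conditioning event has positive probability.

Liu's displayed definition writes the past as the wildcard event that $X_{1:t-1}$ matches $\bar o$. We condition on the recorded past, in line with the explanation and the experiments in that report. Our counterexample satisfies both versions.

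For $\bar o\in\Sigma_\emptyset^*$, put
$$
\pi(\bar o)=\prod_{t:\,o_t\ne\emptyset}p(\bar o_{1:t-1})\prod_{t:\,o_t=\emptyset}\big(1-p(\bar o_{1:t-1})\big).
$$
The following factorization also appears in Thon (2017) and Liu (2018).

**Lemma 3.2.** *Under AMSAR missingness, $\mathbb P(O_{1:n}=\bar o)=\pi(\bar o)\mu[\bar o]$.*

*Proof.* We show that $\mathbb P(O_{1:t}=\bar o,\ X_{t+1:n}=\bar x)=\pi(\bar o)\mu[\bar o\bar x]$ for $0\le t\le n$. This is clear for $t=0$. If the next symbol is recorded, the induction step multiplies both sides by $p(\bar o)$. If it is missing, the step multiplies by $1-p(\bar o)$ and sums over the first symbol of $\bar x$. ∎

For a fixed $\bar y\in\Sigma^n$, let $\mathbb P_{\bar y}$ be the law of the record obtained by reading $\bar y$ from left to right and keeping $y_t$ with probability $p(O_{1:t-1})$. Thus
$$
\mathbb P_{\bar y}(\bar o)=\pi(\bar o)\,\mathbf 1\{\bar y\text{ matches }\bar o\}. \tag{2}
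$$
By Lemma 3.2, drawing $X$ first and then erasing in this way gives the correct law of $O$. Our conclusions depend only on that law, so we may assume that the data are generated in this way.

### 3.2 The Spectral Algorithm and the Original Claim

We state the algorithm of Thon (2017) and Liu (2018) without the intermediate operators that it discards.

> **Algorithm 1.**
>
> **Input:** a dimension $d$, finite sets $Q,C\subset\Sigma_\emptyset^*$, and a frequency estimate $\hat f$ computed from $O_{1:N}$.
>
> 1. Form the matrices $\hat F=[\hat f(\bar q\bar c)]_{\bar c\in C,\bar q\in Q}$ and $\hat F_x=[\hat f(\bar qx\bar c)]_{\bar c\in C,\bar q\in Q}$, the row $\hat F_Q=[\hat f(\bar q)]_{\bar q\in Q}$, and the column $\hat F_C=[\hat f(\bar c)]_{\bar c\in C}$.
> 2. Compute a $d$-truncated SVD $USV^\top$ of $\hat F$, and put $G=(U^\top\hat F)^\dagger$.
>
> **Output:** $\hat\sigma=\hat F_QG$, $\ \hat\tau_x=U^\top\hat F_xG$, $\ \hat\omega_\epsilon=U^\top\hat F_C$.

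Theorem 3.12 of Liu (2018) makes the following assertion.

> **Original claim.** Suppose that
>
> (a) $X$ is ergodic and asymptotically stationary, has a $d$-dimensional OOM $(\sigma,\{\tau_x\},\omega_\epsilon)$, and is subject to AMSAR missingness;
>
> (b) $\hat f(\bar z)=\operatorname{fr}_{\bar z}(O_{1:N})$;
>
> (c) the probability limit of $\hat F$ has rank at least $d$.
>
> Then the output is equivalent to a system with $\tilde\sigma\to\sigma$ and $\tilde\tau_x\to\tau_x$, entrywise in probability, as $N\to\infty$.

**Proposition 3.3.** *The original claim is false.*

*Proof.* Let the $X_t$ be independent and uniform on $\{\mathtt a,\mathtt b\}$. Then $d=1$, $\sigma=\omega_\epsilon=1$, and $\tau_{\mathtt a}=\tau_{\mathtt b}=1/2$. After each recorded $\mathtt a$, erase the next value with probability $1/2$, using an independent coin. Erase nothing else. The decision at time $t$ and the entire past are jointly independent of $X_t,X_{t+1},\ldots$, so (a) holds under either version of AMSAR.

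The record $O$ is an irreducible Markov chain on $(\mathtt a,\mathtt b,\emptyset)$ with transition matrix
$$
\begin{pmatrix}1/4&1/4&1/2\\ 1/2&1/2&0\\ 1/2&1/2&0\end{pmatrix}
$$
and stationary distribution $(2/5,2/5,1/5)$. The estimator in (b) therefore satisfies, almost surely,
$$
\hat f(\mathtt b)\to\tfrac25,\qquad \hat f(\mathtt{bb})\to\tfrac15,\qquad \hat f(\mathtt{bab})\to\tfrac1{20},\qquad \hat f(\mathtt{bbb})\to\tfrac1{10}.
$$
Take $Q=C=\{\mathtt b\}$. Then $\hat F\to1/5$, so (c) holds. However,
$$
\hat\tau_{\mathtt a}=\frac{\hat f(\mathtt{bab})}{\hat f(\mathtt{bb})}\longrightarrow\frac14\ne\tau_{\mathtt a}.
$$
Moreover, $\hat\sigma\hat\omega_\epsilon\to4/5\ne0$. So for large $N$, every equivalent one-dimensional system has $\tilde\tau_{\mathtt a}=\hat\sigma\hat\tau_{\mathtt a}\hat\omega_\epsilon/(\hat\sigma\hat\omega_\epsilon)=\hat\tau_{\mathtt a}$. ∎

Rescaling does not help: since $\hat\tau_{\mathtt b}\to1/2$, it yields the coin $(1/3,2/3)$. The error lies in Proposition 3.7 of Liu (2018). Its proof applies the ergodic theorem for $X$ to the record $O$, and so identifies the events $O_i=z_i$ and $X_i=z_i$.

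### 3.3 Theoretical Analysis of a Corrected Frequency Estimator

We fill the gaps before counting. For large $N$, put $L=\lceil\log\log N\rceil$, $J=\lfloor N/L\rfloor$, and $n=JL$. Regard the record $\bar o=O_{1:n}$ as $J$ blocks of length $L$.

1. Among all laws $\nu$ on $\Sigma^L$, choose a maximizer $\hat\nu$ of $\nu^{\otimes J}[\bar o]$, breaking ties by a fixed rule.
2. Draw $Y\in\Sigma^n$ from $\hat\nu^{\otimes J}$, conditioned on matching $\bar o$.
3. Set $\hat f(\bar z)=\operatorname{fr}_{\bar z}(Y)$.

We call this the *completion estimator*. It does not use $p$. The maximum in step 1 exists by compactness, and it is positive because the uniform law is a candidate. The log-likelihood is a concave function of $|\Sigma|^L=(\log N)^{O(1)}$ variables.

The blocks of $X$ need not be independent. The next lemma shows that treating them as independent costs at most a factor $d$ per block. Its proof uses the barycentric spanners of Awerbuch and Kleinberg (2008), which Liu and Moitra (2024) also apply to conditional laws of low-rank models.

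**Lemma 3.4.** *If $X$ has a $d$-dimensional OOM, there is a law $\nu$ on $\Sigma^L$ such that $\mu[\bar o]\le d^J\nu^{\otimes J}[\bar o]$ for all $\bar o\in\Sigma_\emptyset^{n}$.*

*Proof.* Consider the finitely many laws $\bar v\mapsto\mu[\bar u\bar v]/\mu[\bar u]$ on $\Sigma^L$, where $\bar u\in\Sigma^*$, $|\bar u|<n$, and $\mu[\bar u]>0$. Each has the form $\bar v\mapsto\sigma\tau_{\bar v}s$, so their span has dimension $r\le d$.

Choose $\nu_1,\ldots,\nu_r$ among them with the largest absolute determinant in a fixed basis of the span, and let $\nu$ be their average. By Cramer's rule, each of the laws equals $\sum_i a_i\nu_i$ with $|a_i|\le1$. It is therefore at most $d\nu$ pointwise. Multiplying over the $J$ blocks proves the bound for words in $\Sigma^n$. Summing over the words that match $\bar o$ finishes the proof. ∎

The next proof sets an exponentially small error probability against a subexponential likelihood ratio, an idea that goes back to Schwartz (1965). The counting step is the method of types (Cover and Thomas, 2006, Chapter 11).

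**Proposition 3.5.** *Let $X$ and $\omega_*$ be as in Proposition 2.1, and let the missingness be AMSAR with $p\ge\delta>0$. Then the completion estimator satisfies $\hat f(\bar z)\to\sigma\tau_{\bar z}\omega_*$ almost surely for every $\bar z\in\Sigma_\emptyset^*$.*

*Proof.* The empty word is trivial, and wildcards are handled by summation. So fix $\bar z\in\Sigma^k$ with $k\ge1$, and fix $\eta>0$. We compare the frequencies in $X$ and in $Y$ with the same weighted count,
$$
H(\bar o)=\frac1{n-k+1}\sum_{t=0}^{n-k}\frac{\mathbf 1\{\bar o_{t+1:t+k}=\bar z\}}{p(\bar o_{1:t})\cdots p(\bar o_{1:t+k-1})}.
$$
Call a pair $(\bar y,\bar o)$ *bad* if $|H(\bar o)-\operatorname{fr}_{\bar z}(\bar y)|>\eta$.

*The true sequence.* Fix $\bar y\in\Sigma^n$. Under $\mathbb P_{\bar y}$, the variable $W_t=\mathbf 1\{O_t\ne\emptyset\}/p(O_{1:t-1})$ has conditional mean one given $O_{1:t-1}$. The difference $H(O_{1:n})-\operatorname{fr}_{\bar z}(\bar y)$ is the average of
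$$
D_t=\mathbf 1\{\bar y_{t+1:t+k}=\bar z\}\,(W_{t+1}\cdots W_{t+k}-1),\qquad 0\le t\le n-k.
$$
Apply (1) with $b=\delta^{-k}$ and the filtration generated by $O$. There is $c=c(k,\delta,\eta)>0$ such that, for all large $N$,
$$
\mathbb P_{\bar y}\big((\bar y,O_{1:n})\text{ is bad}\big)\le e^{-cN}\quad\text{for every }\bar y\in\Sigma^n. \tag{3}
$$
Averaging over $\bar y$ shows that $(X_{1:n},O_{1:n})$ is bad with probability at most $e^{-cN}$.

*The completed sequence.* Let $a(\bar y)$ be the number of distinct words obtained by permuting the blocks of $\bar y$. These words are equally likely under any $\nu^{\otimes J}$, so $\nu^{\otimes J}[\bar y]\le1/a(\bar y)$ for every $\nu$. Lemma 3.4 and the maximality of $\hat\nu$ give $\mu[\bar o]\le d^J\hat\nu^{\otimes J}[\bar o]$. By Lemma 3.2 and (2),
$$
\mathbb P(Y=\bar y,\ O_{1:n}=\bar o)
=\mathbb P_{\bar y}(\bar o)\,\frac{\mu[\bar o]}{\hat\nu^{\otimes J}[\bar o]}\,\hat\nu^{\otimes J}[\bar y]
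\le\frac{d^J}{a(\bar y)}\,\mathbb P_{\bar y}(\bar o).
$$
The sum $\sum_{\bar y}1/a(\bar y)$ counts the permutation classes. A class is determined by how often each block occurs, so there are at most $(J+1)^{|\Sigma|^L}$ classes. Summing over bad pairs and using (3), we obtain
$$
\mathbb P\big((Y,O_{1:n})\text{ is bad}\big)\le d^J(J+1)^{|\Sigma|^L}e^{-cN}=e^{-cN+o(N)}.
$$

By the Borel–Cantelli lemma, almost surely neither pair is bad for large $N$. Then $|\operatorname{fr}_{\bar z}(Y)-\operatorname{fr}_{\bar z}(X_{1:n})|\le2\eta$. Let $\eta\to0$ along a sequence and apply Proposition 2.1. ∎

### 3.4 Theoretical Analysis of Algorithm 1

The remaining step is deterministic. As in Hsu et al. (2012), we let the change of basis depend on the sample. We only need it and its inverse to stay bounded. Let $\Pi$ be the $|C|\times d$ matrix with rows $\sigma\tau_{\bar c}$.

**Lemma 3.6.** *Suppose that, for some matrix $\Phi$ with $\operatorname{rank}(\Pi\Phi)\ge d$,*
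$$
\hat F\to\Pi\Phi,\qquad \hat F_x\to\Pi\tau_x\Phi,\qquad \hat F_Q\to\sigma\Phi. \tag{4}
$$
*Then $\rho=U^\top\Pi$ is eventually invertible with bounded inverse, $\hat\sigma\rho\to\sigma$, and $\rho^{-1}\hat\tau_x\rho\to\tau_x$.*

*Proof.* The $d$-th singular value of $\hat F$ has a positive limit. Since $U^\top\hat F=SV^\top$, eventually $G=VS^{-1}$, so $G$ is bounded and $U^\top\hat FG=I$. The $d\times d$ matrices $\rho$ and $B=\Phi G$ are bounded, and (4) gives
$$
\rho B=I+o(1),\qquad \hat\sigma=\sigma B+o(1),\qquad \hat\tau_x=\rho\tau_xB+o(1).
$$
By the first relation, $\rho$ is eventually invertible and $\rho^{-1}=B(\rho B)^{-1}=B+o(1)$. Substituting $B=\rho^{-1}+o(1)$ into the other two proves the lemma. ∎

**Assumption 3.7.** $X$ is ergodic and asymptotically stationary, with a $d$-dimensional OOM $(\sigma,\{\tau_x\},\omega_\epsilon)$. The data are a fixed number of trajectories of length $N$, each subject to AMSAR missingness with $p\ge\delta>0$. Neither $p$ nor $\delta$ need be known.

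**Assumption 3.8.** $\hat f$ is the completion estimator, averaged over the trajectories.

**Assumption 3.9.** The probability limit of $\hat F$ has rank at least $d$.

**Theorem 3.10.** *Under Assumptions 3.7–3.9, the output of Algorithm 1 is equivalent to a system $(\tilde\sigma,\{\tilde\tau_x\},\tilde\omega_\epsilon)$ such that, almost surely as $N\to\infty$,*
$$
\tilde\sigma\to\sigma,\qquad \tilde\tau_x\to\tau_x\quad(x\in\Sigma),\qquad \tilde\omega_\epsilon\to\omega_*.
$$

*Proof.* Let $\Phi$ have columns $\tau_{\bar q}\omega_*$, $\bar q\in Q$. Proposition 3.5, applied to each trajectory, gives (4) and $\hat F_C\to\Pi\omega_*$ almost surely. By Assumption 3.9, Lemma 3.6 applies. Take
$$
(\tilde\sigma,\tilde\tau_x,\tilde\omega_\epsilon)=(\hat\sigma\rho,\ \rho^{-1}\hat\tau_x\rho,\ \rho^{-1}\hat\omega_\epsilon)
$$
when $\rho$ is invertible, and the unchanged output otherwise. The lemma gives the first two limits. The third follows from $\hat\omega_\epsilon=\rho\omega_*+o(1)$. ∎

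The missingness may be nonstationary and may depend on the entire recorded past. The two synthetic mechanisms in Liu (2018) satisfy the lower bound, with $\delta=0.7$ and $\delta=0.5$. So does the mechanism in Proposition 3.3, which shows that adding the bound without changing the estimator would not repair the original claim.

## 4 The Role of the Lower Bound

Changing the estimator alone cannot cover every instance of the original hypotheses either. Let $X$ be i.i.d. with $\mathbb P(X_t=\mathtt a)=\theta$, let $p\equiv0$, and take $d=1$ and $Q=C=\{\epsilon\}$. Then (a) holds, and raw counts give $\hat F=1$, so (c) holds. But the data do not depend on $\theta$, so no method can estimate $\tau_{\mathtt a}=\theta$ consistently.

When $p$ is known, the uniform bound can be dropped by counting only at suitable times. The rank hypothesis then expresses that enough has been recorded.

Fix $\gamma>0$, and let $K$ be the greatest length of a word $\bar qx\bar c$ used by Algorithm 1. For a history $\bar h$ and $\bar z\in\Sigma^k$, write $p(\bar z\mid\bar h)=\prod_{i=1}^kp(\bar h\bar z_{1:i-1})$. Let $I_N$ consist of the times $0\le t\le N-K$ at which $p(\bar z\mid O_{1:t})\ge\gamma$ for all $\bar z\in\Sigma^K$. For $\bar z\in\Sigma^k$ with $k\le K$, define
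$$
\hat f(\bar z)=\frac1{N-K+1}\sum_{t\in I_N}\frac{\mathbf 1\{O_{t+1:t+k}=\bar z\}}{p(\bar z\mid O_{1:t})}, \tag{5}
$$
and extend to wildcards by summation.

**Proposition 4.1.** *The original claim becomes true if the estimator in (b) is replaced by (5), with (c) referring to this estimator.*

*Proof.* By Lemma 3.2, the summand in (5) has conditional mean $\sigma\tau_{\bar z}s_t$ given $O_{1:t}$, where $s_t=\tau_{O_{1:t}}\omega_\epsilon/\mu[O_{1:t}]$. The summands lie in $[0,1/\gamma]$, and $O_{1:t}$ determines whether $t\in I_N$. By (1) and the Borel–Cantelli lemma, almost surely
$$
\hat f(\bar z)=\sigma\tau_{\bar z}\omega_N+o(1),\qquad \omega_N=\frac1{N-K+1}\sum_{t\in I_N}s_t .
$$
Let $\Phi_N$ have columns $\tau_{\bar q}\omega_N$. Then $\hat F$, $\hat F_x$, and $\hat F_Q$ differ by $o(1)$ from $\Pi\Phi_N$, $\Pi\tau_x\Phi_N$, and $\sigma\Phi_N$.

The probability limit $F$ of $\hat F$ therefore has its columns in the range of $\Pi$. By (c), $\Pi$ has rank $d$, so $\Phi_N=\Pi^\dagger\Pi\Phi_N\to\Phi:=\Pi^\dagger F$ in probability, and $\Pi\Phi=F$. Thus (4) holds in probability. Every subsequence has a further subsequence on which (4) holds almost surely, and Lemma 3.6 applies there. This gives the claimed convergence in probability. ∎

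## 5 Conclusion

Raw counts do not make spectral learning consistent under AMSAR missingness, so the main theorem of Liu (2018) cannot be proved as stated. Its conclusion holds almost surely if the gaps are first filled from a maximum likelihood block distribution and the recording probabilities are bounded below. For a known mechanism, weighted counts and their rank condition suffice.

Two limitations remain. The completion estimator requires a concave maximization before the spectral step. The uniform lower bound also excludes scheduled gaps, such as seasonal closures. Proposition 4.1 permits such gaps when the mechanism is known, but we have not determined the weakest sufficient condition when it is unknown.
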